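\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The exact order of approximation of a function and its derivatives by disturbed fuzzy systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a disturbed fuzzy system with $N$ rules can approximate a function of $n$ variables together with its derivatives up to order $\nu\ge1$. The approximation theorem of Salgado and Azevedo Perdico\'ulis gives an error of order $N^{-1/n}$. For functions of smoothness $\nu+s$, we show that the optimal worst-case error has exact order $N^{-s/n}+\omega(N)$. With one input, $\omega(N)$ is $N^{-3}$ for $\nu=1$, $(\log N/N)^3$ for $\nu=2$ and $N^{-2-2/\nu}$ for $\nu\ge3$. With several inputs it is $N^{-2/n}$. The lower bounds allow any nodes, membership functions, $T$-norm and polynomial degrees. On equally spaced nodes, every smooth function with non-vanishing first partial derivatives is approximated with order exactly two, with order exactly three, or without error, and the three cases are characterised. The results are applied to a Taylor ODE solver and to the Mackey--Glass equation.
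\end{abstract}

\section{Introduction}

To predict a time-series by a Taylor method, one needs a model of the underlying vector field and of its first few derivatives. When this model is a fuzzy system (FS), both its cost and its readability depend on the number of rules. It is therefore important to know how many rules a given accuracy requires.

FS are universal approximators of continuous functions \cite{WM}, provided the number of rules is allowed to grow \cite{Moser}. With triangular fuzzy sets (Fsets) and product inference, they are second order accurate \cite{ZS}. Derivatives can also be approximated, either by suitable FS \cite{KNY} or by higher order fuzzy transforms \cite{PK}. Higher accuracy is available from B-spline membership functions \cite{Cheung}, but these are neither normal nor consistent.

More recently, Salgado and Azevedo Perdico\'ulis \cite{SP} studied the disturbed fuzzy system (DFS). It keeps a normal, consistent and complete partition, and attaches to each rule two polynomials in a disturbance variable, which carry the derivative information. Their main result \cite[Theorem~2]{SP} says that a DFS can approximate a function of $n$ variables and its derivatives up to order $\nu$. The bound in its proof is of first order in the mesh size, that is, $N^{-1/n}$ for $N$ rules. Applying the estimate of \cite{ZS} to each derivative separately gives $N^{-2/n}$, which is the best bound we know how to extract from earlier work. Neither bound makes use of the disturbance of the antecedents.

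This paper finds the exact order for all $n,\nu\ge1$ and every smoothness $\nu+s$, $s>0$. It is $N^{-s/n}+\omega(N)$, where
\begin{equation}\label{omega}
\omega(N)=\begin{cases}
N^{-3}, & n=1,\ \nu=1,\\
(\log N/N)^{3}, & n=1,\ \nu=2,\\
N^{-2-2/\nu}, & n=1,\ \nu\ge3,\\
N^{-2/n}, & n\ge2.
\end{cases}
\end{equation}
Thus, with one input, the DFS exceeds second order for every $\nu$, although at most two rules fire at any point. The loss from third order when $\nu\ge2$ is caused by critical points, and already occurs for $f(x)=x^2$. With several inputs, second order cannot be exceeded in general. Among functions with non-vanishing first partial derivatives, we find all the exceptions on equally spaced nodes.

The proofs borrow several known ideas. The local construction is a version of linear/linear rational interpolation, studied for strictly monotone scalar functions in, e.g., \cite{IO}. Here it is carried out on Taylor polynomials and without monotonicity. The nodes are placed by equidistributing the error \cite{DeVore}, after a stopping-time subdivision of the kind used in \cite{FP}. The pointwise derivative bounds are related to the higher order Glaeser inequalities of \cite{GG}. The univariate lower bounds start from the classical link between cross-ratios and the Schwarzian derivative, see \cite{Tep}. The versions we need are proved below.

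Section~\ref{II} recalls the DFS and describes its structure. Section~\ref{III} proves the upper and lower bounds. Section~\ref{IV} gives the consequence for the fuzzy Taylor solver of ordinary differential equations (ODE), and Section~\ref{V} treats the Mackey--Glass equation. Section~\ref{VI} contains conclusions and open questions.

\section{The disturbed fuzzy system}\label{II}

Let $U=[0,1]^n$ and fix an integer $\nu\ge1$. The model is that of \cite{SP}, with the outer nodes at the ends of each input interval.

\begin{assumption}\label{ass}\
\begin{itemize}
\item[(i)] Input $i=\overline{1,n}$ has nodes $0=\bar x_{i,1}<\dots<\bar x_{i,N_i}=1$. The closed intervals between consecutive nodes are called \emph{cells}.
\item[(ii)] The Fset $A_{i,k}:[0,1]\to[0,1]$ is continuous and equals $1$ at $\bar x_{i,k}$. It is non-decreasing to the left of this node, non-increasing to the right, and zero at and beyond the neighbouring nodes.
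\item[(iii)] There are $N_1\cdots N_n$ rules. Rule $j=(j_1,\dots,j_n)$ fires at level $A_j(x)=A_{1,j_1}(x_1)\star\dots\star A_{n,j_n}(x_n)$, where $\star$ is a $T$-norm, and $\sum_jA_j>0$ on $U$.
\end{itemize}
\end{assumption}

\begin{definition}[DFS]
Let $P_j,Q_j$ be polynomials in $h\in\mathbb R^n$, of any degrees, with $Q_j(0)=1$. The DFS and its derivative models are
\[
g(x,h)=\frac{\sum_jA_j(x)Q_j(h)P_j(h)}{\sum_jA_j(x)Q_j(h)},\qquad
g^{(\alpha)}(x)=\partial_h^\alpha g(x,0).
\]
\end{definition}

\begin{definition}[Error]
For $f\in\mathcal C^\nu(U)$, let
\[
e(f,g)=\sup_{x\in U}\sum_{|\alpha|\le\nu}\frac{|\partial^\alpha f(x)-g^{(\alpha)}(x)|}{\alpha!}.
\]
We write $E_N(f)$ for the infimum of $e(f,g)$ over all DFS with at most $N$ rules, and $E^{\rm eq}_m(f)$ for the infimum over all DFS with nodes $0,1/m,\dots,1$ on every axis.
\end{definition}

\begin{remark}
Item (iii) of \cite[Theorem~2]{SP} is printed with derivatives of $g$ in $x$. The definition of a $\nu$th order approximate in that paper, and the proof of the theorem, use derivatives in $h$. We follow the latter.
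\end{remark}

For $\sigma>0$ and $k=\lceil\sigma\rceil-1$, let $\|f\|_\sigma$ be the largest among the supremum norms of the derivatives of order at most $k$ and the $(\sigma-k)$-H\"older constants of those of order $k$. Positive constants $c,C$ may depend on $n$, $\nu$, $s$ and the bound $K$ used below. In statements about a single function they may also depend on that function. They never depend on the DFS, on $N$ or on the tolerance. We write $a_N\asymp b_N$ if $cb_N\le a_N\le Cb_N$ for all large $N$.

\subsection{Structure of a DFS}

A \emph{jet} is a polynomial $X=\sum_{|\alpha|\le\nu}[X]_\alpha h^\alpha$. Jets are multiplied by discarding terms of degree above $\nu$. The norm $\|X\|=\sum|[X]_\alpha|$ is submultiplicative, and $X$ is invertible exactly when $[X]_0\ne0$. Let $F(x)$ and $G(x)$ be the Taylor jets at $h=0$ of $f(x+h)$ and $g(x,h)$. Then
\[
e(f,g)=\sup_{x\in U}\|F(x)-G(x)\|.
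\]
Only the jets of $P_j$ and $Q_j$ affect $G$, so these polynomials can always be truncated to degree $\nu$.

Let $n=1$ and index the rules by their nodes. On a cell $[a,b]$,
\begin{equation}\label{cell}
G(x)=\frac{(1-p)P_a+pRP_b}{1-p+pR},\qquad
p=\frac{A_b(x)}{A_a(x)+A_b(x)},\quad R=\frac{Q_b}{Q_a}.
\end{equation}
The function $p$ is continuous and non-decreasing from $0$ to $1$, and $[R]_0=1$.

\begin{lemma}\label{struct}
Let $n=1$ and consider one cell.
\begin{itemize}
\item[(i)] Each coefficient of $G$ is a polynomial in $p$ of degree at most $\nu+1$.
\item[(ii)] Let $y_1<\dots<y_4$ be points of the cell with equal spacing $\tau$, and let $D_k=(G(y_{k+1})-G(y_k))/\tau$. If the denominator of
\[
\kappa=\frac{[D_1]_0[D_3]_0}{[D_2]_0[D_1+D_2+D_3]_0}
\]
is non-zero, then
\begin{equation}\label{cross}
\frac{(D_2-D_1)(D_3-D_2)}{D_2}=(1-3\kappa)D_2+(1-\kappa)(D_1-2D_2+D_3).
\end{equation}
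\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $M=1+p(R-1)$, so that $G=P_a+(P_b-P_a)pR/M$. Since $(R-1)^{\nu+1}=0$, we have $1/M=\sum_{k=0}^{\nu}(-p)^k(R-1)^k$.

(ii) Let $p_k,M_k$ be the values at $y_k$. Then
\[
G(y_l)-G(y_k)=(p_l-p_k)\frac{(P_b-P_a)R}{M_kM_l}.
\]
Hence $D_1D_3$ and $D_2(D_1+D_2+D_3)$ are both real multiples of the jet $(P_b-P_a)^2R^2/(M_1M_2M_3M_4)$. The second is non-zero, so the first is a real multiple of it. Comparing constant terms gives $D_1D_3=\kappa D_2(D_1+D_2+D_3)$. Both sides of \eqref{cross} therefore equal $(1-\kappa)(D_1+D_3)-(1+\kappa)D_2$.
\end{proof}

A \emph{grid line} in direction $i$ is obtained by fixing every coordinate other than $x_i$ at a node. The edges of $U$ are always grid lines. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

\begin{lemma}\label{dim}\
\begin{itemize}
\item[(i)] On a grid line in direction $i$, and with $h_l=0$ for $l\ne i$, a DFS $g$ reduces to a univariate DFS with the Fsets $A_{i,k}$. Its error for the restriction of $f$ is at most $e(f,g)$.
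\item[(ii)] Let $f=L(\varphi_1(x_1),\dots,\varphi_n(x_n))$ with $L$ multi-affine, and let $g_i$ be univariate DFS with $e(\varphi_i,g_i)\le1$. Then $g=L(g_1(x_1,h_1),\dots,g_n(x_n,h_n))$ is a DFS on the product grid, and $e(f,g)\le C\sum_ie(\varphi_i,g_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) follows from $t\star1=t$ and $t\star0=0$. For (ii), each $g_i$ is a combination of its polynomials $P_{i,k}$ with weights that sum to one. Hence $g$ is the DFS with the product $T$-norm, $Q_j=\prod_iQ_{i,j_i}$ and $P_j=L(P_{1,j_1},\dots,P_{n,j_n})$. The bound holds because $L$ is Lipschitz on bounded sets of jets.
\end{proof}

\subsection{Design of a DFS}

A DFS is \emph{interpolating} if each $P_j$ is the jet $F$ at the node of rule $j$. For $n=1$, such a DFS can be designed one cell at a time.
\begin{description}
\item[Step 1] Choose the nodes, and put $P_a=F(a)$ at each node $a$.
\item[Step 2] On each cell $[a,b]$, choose a continuous $p$, non-decreasing from $0$ to $1$, and a jet $R$ with $[R]_0=1$.
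\item[Step 3] Put $A_a=1-p$ and $A_b=p$ on that cell. Starting with $Q_0=1$, define $Q_b=Q_aR$ from left to right.
\end{description}
The choices in different cells are independent. In particular, interpolating DFS on adjacent intervals can be joined. We call a cell \emph{linear} if $p$ is affine and $R=1$. On a linear cell of length $\delta$, $G$ is the linear interpolant of $F$, so the error is at most $C\delta^2\max_{2\le k\le\nu+2}\sup|f^{(k)}|$.

The next lemma is the standard estimate (cf.\ \cite{ZS}), applied to each derivative.

\begin{lemma}\label{lin}
For all $n\ge1$ and $s>0$, $E_m^{\rm eq}(f)\le C\|f\|_{\nu+s}\,m^{-\min(s,2)}$.
\end{lemma}

\begin{proof}
Take the interpolating DFS with triangular Fsets, the product $T$-norm and $Q_j=1$. Then $G$ results from $F$ by piecewise linear interpolation in each variable in turn. Each of these $n$ operators has norm one in the supremum norm. By Taylor's formula, each changes $F$ by at most $C\|f\|_{\nu+s}m^{-\min(s,2)}$. Adding the $n$ errors gives the bound.
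\end{proof}

\section{Exact order of a DFS as a derivatives' approximate}\label{III}

We first construct DFS that attain the announced order (Theorem~\ref{upper}). We then show that no DFS does better (Theorem~\ref{exact}), and finally treat equally spaced nodes (Theorem~\ref{equal}). For $T\ge1$, put
\[
\Psi(T)=\begin{cases}T^{1/3},&\nu=1,\\ T^{1/3}(1+\log T),&\nu=2,\\ T^{\nu/(2\nu+2)},&\nu\ge3,\end{cases}
\qquad \Phi(T)=T^{1/s}+\Psi(T).
\]

\subsection{Sufficient number of rules}

In the next two lemmas, $n=1$ and $2<s\le3$. For $K\ge1$, let $\mathcal H(K)$ consist of the $f\in\mathcal C^{\nu+2}[0,1]$ such that $|f^{(k)}|\le K$ for $k=\overline{1,\nu+2}$, and $f^{(\nu+2)}$ has $(s-2)$-H\"older constant at most $K$.

\begin{lemma}\label{one}
There are $c_0\in(0,1]$ and $C$ with the following property. Let $f\in\mathcal H(K)$, $a\in[0,1)$ and $0<d\le1$ satisfy
\begin{equation}\label{ratio}
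f'(a)\ne0,\qquad |f^{(k+1)}(a)|\le Kd^{-k}|f'(a)|,\quad k=\overline{1,\nu+1}.
\end{equation}
If $b=a+\delta\le1$ and $0<\delta\le c_0d$, then $p$ and $R$ can be chosen so that the error of the interpolating cell $[a,b]$ is at most $C(\delta^s+\delta^3d^{-\nu-1})$.
\end{lemma}

\begin{proof}
The weighted norm $|X|_d=\sum_k|[X]_k|d^k$ is submultiplicative, and $\|X\|\le d^{-\nu}|X|_d$. Let
\[
q=\frac{F''(a)}{2F'(a)},
\]
which is the jet of $f''/(2f')$ at $a$. By induction, $(f''/f')^{(k)}$ is a fixed linear combination of products $\prod_l(f^{(k_l+1)}/f')$ with $k_l\ge1$ and $\sum_lk_l=k+1$. Thus \eqref{ratio} gives $|q|_d\le C/d$. Choose $c_0$ so that $|\delta q|_d\le1/2$, and set
\[
t=\frac{x-a}{\delta},\quad \mu=1-\delta[q]_0\in[\tfrac12,\tfrac32],\quad
p=\frac{\mu t}{1-t+\mu t},\quad R=\frac{1-\delta q}{\mu}.
\]
These choices are admissible, and \eqref{cell} becomes
\[
G(x)=\frac{(1-t)F(a)+t(1-\delta q)F(b)}{M},\qquad M=1-t\delta q,\quad |1/M|_d\le2.
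\]
For $0\le y\le\delta$, Taylor's formula gives
\[
F(a+y)=F(a)+yF'(a)+y^2qF'(a)+r(y),
\]
where $|[r(y)]_k|\le C\delta^3$ for $k<\nu$ and $|[r(y)]_\nu|\le C\delta^s$. We substitute this at $y=t\delta$ and $y=\delta$. The terms in $\delta$ and $\delta^2$ cancel, leaving
\[
F(x)-G(x)=t(1-t^2)\delta^3\,\frac{F''(a)}2\,\frac qM+r(t\delta)-t\,\frac{1-\delta q}{M}\,r(\delta).
\]
The first term has norm at most $C\delta^3d^{-\nu}|q/M|_d\le C\delta^3d^{-\nu-1}$. The second has norm at most $C\delta^s$. In the third, $|(1-\delta q)/M|_d\le3$. The part of $r(\delta)$ of degree below $\nu$ therefore contributes at most $C\delta^3d^{-\nu}$. The part of degree $\nu$ contributes at most $C\delta^s$, because $Xh^\nu=[X]_0h^\nu$ for every jet $X$.
\end{proof}

\begin{lemma}\label{mesh}
Let $f\in\mathcal H(K)$ satisfy
\begin{equation}\label{nondeg}
\max_{1\le k\le\nu+2}|f^{(k)}(x)|\ge1\quad\text{for all }x\in[0,1].
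\end{equation}
For every $\varepsilon\in(0,1]$ there is an interpolating DFS with error at most $C\varepsilon$ and at most $C\Phi(1/\varepsilon)$ cells.
\end{lemma}

\begin{proof}
(i) \emph{A finite exceptional set.} Divide $[0,1]$ into at most $C$ closed intervals, on each of which $f',\dots,f^{(\nu+2)}$ oscillate by at most $1/2$. On such an interval $I$, \eqref{nondeg} provides an index $l$ with $1/2\le|f^{(l)}|\le K$ throughout $I$. By Rolle's theorem, $f^{(k)}$ has at most $l-k$ zeros in $I$ for $1\le k<l$. Let $Z$ consist of all these zeros and all the endpoints. Then $\#Z\le C$. Put $d(x)=\operatorname{dist}(x,Z)$.

We show, by descending induction on $k=l,\dots,1$, that there are constants $c_k>0$ such that
\begin{equation}\label{harnack}
|f^{(k)}(z)|\ge c_k|f^{(k)}(x)|\quad\text{if }x\in I\setminus Z\text{ and }|z-x|\le d(x)/2.
\end{equation}
For $k=l$, take $c_l=1/(2K)$. Suppose \eqref{harnack} holds for $k+1$. Neither $f^{(k)}$ nor $f^{(k+1)}$ vanishes within distance $d(x)/2$ of $x$. Integrating $f^{(k+1)}$ over this distance, in the direction in which $|f^{(k)}|$ decreases, gives
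\begin{equation}\label{step}
|f^{(k)}(x)|\ge\tfrac12c_{k+1}d(x)\,|f^{(k+1)}(x)|,\qquad x\in I\setminus Z.
\end{equation}
If $|z-x|\le d(x)/2$, then $d(z)\ge d(x)/2$. By \eqref{step}, the derivative of $\log|f^{(k)}|$ at $z$ then has modulus at most $4/(c_{k+1}d(x))$. This proves \eqref{harnack} with $c_k=\exp(-2/c_{k+1})$.

Iterating \eqref{step} gives $|f^{(k+1)}(x)|\le Cd(x)^{-k}|f'(x)|$ for $k<l$. The same bound holds for $l\le k\le\nu+1$, since $|f^{(k+1)}|\le2K|f^{(l)}|$ and $d(x)\le1$. Hence, after enlarging $K$, condition \eqref{ratio} holds at every $a\notin Z$ with $d=d(a)$. Let $c_0$ be the corresponding constant of Lemma~\ref{one}.

(ii) \emph{The nodes.} Define
\[
\ell(x)=\max\Big\{\varepsilon^{1/2},\ \min\big\{\varepsilon^{1/s},\ \varepsilon^{1/3}d(x)^{(\nu+1)/3},\ c_0d(x)\big\}\Big\}.
\]
Start at $0$, and let the node after $a$ be $\min\{1,a+\ell(a)\}$. If $\ell(a)=\varepsilon^{1/2}$, use a linear cell. Otherwise $a\notin Z$, and we use Lemma~\ref{one}. In both cases the error is at most $C\varepsilon$.

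(iii) \emph{The number of cells.} For $x$ in the cell that starts at $a$, we have $d(x)\le d(a)+\ell(a)$. If $\ell(a)\le d(a)$, then $d(x)\le2d(a)$ and $\ell(x)\le2^{\nu+1}\ell(a)$. Otherwise $\ell(x)\le\max\{\varepsilon^{1/2},d(x)\}\le2\ell(a)$. Thus every cell except the last contributes at least $2^{-\nu-1}$ to $\int_0^1dx/\ell(x)$. Since $\#Z\le C$, the number of cells is at most a constant times
\[
\varepsilon^{-1/s}+\int_0^1\min\{\varepsilon^{-1/2},z^{-1}\}\,dz
+\int_0^1\min\{\varepsilon^{-1/2},\varepsilon^{-1/3}z^{-(\nu+1)/3}\}\,dz.
\]
The first integral equals $1+\frac12\log(1/\varepsilon)\le C\varepsilon^{-1/s}$. With $z_0=\varepsilon^{1/(2\nu+2)}$, the second equals
\[
\varepsilon^{-\nu/(2\nu+2)}+\varepsilon^{-1/3}\int_{z_0}^1z^{-(\nu+1)/3}\,dz\le C\Psi(1/\varepsilon).\qedhere
\]
\end{proof}

We now remove condition \eqref{nondeg}. No assumption is made on the number or the type of the critical points.

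\begin{theorem}\label{upper}
Let $n,\nu\ge1$, $s>0$ and $\|f\|_{\nu+s}\le1$. For every $N\ge2^n$ there is an interpolating DFS $g$ with at most $N$ rules such that
\[
e(f,g)\le C\big(N^{-s/n}+\omega(N)\big),
\]
where $C$ depends only on $n,\nu,s$. It uses the product $T$-norm, piecewise linear-fractional Fsets, and polynomials of degree at most $\nu$.
\end{theorem}

\begin{proof}
If $n\ge2$ or $s\le2$, use the DFS of Lemma~\ref{lin} with $m=\lfloor N^{1/n}\rfloor-1$. The same DFS covers any bounded range of $N$. For $n=1$, the case $s>3$ follows from the case $s=3$, since $N^{-3}\le C\omega(N)$. So let $n=1$, $2<s\le3$ and $0<\varepsilon\le1$.

For $I=[a,a+\lambda]$, put $f_I(y)=\lambda^{-\nu-s}f(a+\lambda y)$, $y\in[0,1]$. The H\"older constant of $f_I^{(\nu+2)}$ is at most $1$. Starting from $[0,1]$, bisect $I$ whenever $\lambda^s>\varepsilon$ and $f_I$ violates \eqref{nondeg}. The process ends with a partition into intervals of length at least $\varepsilon^{1/s}/2$.

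If $I$ is bisected, then $f_I',\dots,f_I^{(\nu+2)}$ all have modulus below $1$ at some point. Hence $|f_I^{(\nu+2)}|\le2$ on $[0,1]$, and successive integration bounds all these derivatives by $\nu+3$. Passing to a half of $I$ multiplies the bounds by at most $2^{\nu+2}$. Since also $f\in\mathcal H(1)$, every final interval satisfies $f_I\in\mathcal H(K)$ with $K=2^{\nu+2}(\nu+3)$.

If $g_I$ is an interpolating DFS for $f_I$, then $\lambda^{\nu+s}g_I((x-a)/\lambda,h/\lambda)$ is one for $f$ on $I$, with error at most $\lambda^se(f_I,g_I)$. On a final interval with $\lambda^s\le\varepsilon$, use a single linear cell. On every other final interval, \eqref{nondeg} holds for $f_I$, and we use Lemma~\ref{mesh} with tolerance $\varepsilon/\lambda^s$. Joining the pieces gives error at most $C\varepsilon$.

On $[1,\infty)$, the function $\Psi(T)T^{-1/s}$ is either bounded or non-decreasing. In both cases $\Phi(\lambda^s/\varepsilon)\le C\lambda\Phi(1/\varepsilon)$ for $\varepsilon\le\lambda^s\le1$. The lengths $\lambda$ sum to one, so the number of rules is at most
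\[
1+2\varepsilon^{-1/s}+C\Phi(1/\varepsilon)\le C'\Phi(1/\varepsilon).
\]
Finally, take $\varepsilon=\Lambda(N^{-s}+\omega(N))$ with a constant $\Lambda\ge1$. For large $N$ we have $\varepsilon\le1$ and $\Phi(1/\varepsilon)\le C\Lambda^{-1/3}N$, with $C$ independent of $\Lambda$. A sufficiently large $\Lambda$ gives at most $N$ rules.
\end{proof}

\subsection{Necessary number of rules}

With several inputs, the obstruction is that parallel grid lines share their Fsets. For $x,y\in U$ with $x_i=y_i$, define
\[
W_i(x,y)=\partial_if(x)\,\partial_i^2f(y)-\partial_if(y)\,\partial_i^2f(x).
\]

\begin{lemma}\label{wron}
Let $f\in\mathcal C^{\nu+2}(U)$ and $W_i(x,y)\ne0$. There are $c,\eta>0$ such that $e(f,g)\ge cN_i^{-2}$ for every DFS that has grid lines in direction $i$ within distance $\eta$ of $x$ and of $y$.
\end{lemma}

\begin{proof}
Let $J\subset[0,1]$ be an interval of length $\eta$ containing $x_i$. Some cell of input $i$ contains three points of $J$ with spacing $\tau=\eta/(2N_i)$. For a function $u$ of the $i$th variable, form the row $(\Delta u/\tau,\Delta^2u/\tau^2)$ from its forward differences at these points.

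The restrictions of $f$ to the two grid lines give a $2\times2$ matrix with bounded entries. For small fixed $\eta$, continuity shows that its determinant has modulus at least $|W_i(x,y)|/2$. By Lemma~\ref{dim}(i) and \eqref{cell}, both restrictions of $g(\cdot,0)$ are affine functions of the same $p$ on this cell. Their matrix is therefore singular. The entries of the two matrices differ by at most $4e(f,g)/\tau^2$, so $e(f,g)\ge c\tau^2$.
\end{proof}

With one input, the obstruction is identity \eqref{cross}. Where $f'\ne0$, let
\[
Sf=\frac{f'''}{f'}-\frac32\Big(\frac{f''}{f'}\Big)^2
\]
be the Schwarzian derivative.

\begin{lemma}\label{low}
Let $n=1$ and $f\in\mathcal C^{\nu+3}[0,1]$.
\begin{itemize}
\item[(i)] If $Sf$ is non-constant on some interval where $f'\ne0$, then $E_N(f)\ge cN^{-3}$ for large $N$.
\item[(ii)] If $f'(\xi)=0\ne f''(\xi)$ for some $\xi\in[0,1]$, then $E_N(f)\ge c\,\omega(N)$ for large $N$.
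\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose a compact interval $J$ on which $f'$ and $(Sf)'$ do not vanish. Suppose that, along a sequence $N\to\infty$, there are DFS with at most $N$ rules and error $o(N^{-3})$. For each of them, some cell contains four points of $J$ with spacing $\tau=|J|/(3N)$. Along a subsequence these points tend to some $z\in J$. Since $F\in\mathcal C^3$ and the error is $o(\tau^3)$, the quantities of Lemma~\ref{struct}(ii) satisfy
\[
D_k\to F'(z),\quad \frac{D_{k+1}-D_k}{\tau}\to F''(z),\quad
\frac{D_1-2D_2+D_3}{\tau^2}\to F'''(z),\quad \kappa\to\frac13.
\]
Dividing \eqref{cross} by $\tau^2D_2$, we obtain
\[
\frac{1-3\kappa}{\tau^2}\to\Big(\frac{F''(z)}{F'(z)}\Big)^2-\frac23\,\frac{F'''(z)}{F'(z)}.
\]
The left side does not depend on $h$. The right side is the jet of $-\frac23Sf$ at $z$, whose coefficient of $h$ is non-zero. This is a contradiction.

(ii) Since $Sf\to-\infty$ at $\xi$, the case $\nu=1$ follows from (i). Let $\nu\ge2$. After reflecting the variable and scaling $f$, we may assume $\xi<1$ and $f''(\xi)=1$.

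We claim that there are $c>0$ and $d_0\in(0,1-\xi]$ with the following property. If one cell of a DFS contains the points $\xi+d+k\tau$, $k=\overline{0,3}$, where $0<\tau\le d\le d_0$, then
\begin{equation}\label{local}
e(f,g)\ge c\min\{\tau^2,\ \tau^3d^{-\nu-1}\}.
\end{equation}
If not, there is a sequence of such configurations with $d\to0$, in which the error $e$ is both $o(\tau^2)$ and $o(\tau^3d^{-\nu-1})$. We have $f'(z)\sim z-\xi$ near $\xi$, and $e/\tau=o(d)$. Hence eventually $d/2\le[D_k]_0\le5d$ for $k=1,2,3$, so $\kappa$ is defined and bounded. Moreover,
\[
D_2\to F'(\xi),\qquad (D_2-D_1)(D_3-D_2)/\tau^2\to F''(\xi)^2,
\]
\[
\|D_1-2D_2+D_3\|=O(\tau^2+e/\tau)=o(\tau^2d^{-\nu-1}).
\]
Write $\beta=[D_2]_0$ and expand $1/D_2=\sum_{l=0}^\nu(-1)^l(D_2-\beta)^l\beta^{-l-1}$. The jets $D_2$ are bounded, $[D_2]_1\to1$ and $\beta\to0$, so
\[
[1/D_2]_k=(-1)^k\beta^{-k-1}(1+o(1)).
\]
As $[F''(\xi)^2]_0=1$, the coefficient of $h^k$ in \eqref{cross} reads
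\[
(-1)^k\tau^2\beta^{-k-1}(1+o(1))=(1-3\kappa)[D_2]_k+o(\tau^2d^{-\nu-1}).
\]
For $k=1$ the left side is $O(\tau^2d^{-2})$. Since $\nu\ge2$, this gives $1-3\kappa=o(\tau^2d^{-\nu-1})$. For $k=\nu$ we then get $\beta^{-\nu-1}=o(d^{-\nu-1})$, which contradicts $\beta\le5d$. This proves \eqref{local}.

Now let a DFS with at most $N$ rules have error at most $\varepsilon$, where $\varepsilon>0$ is small. Consider the values $d=d_0/2,d_0/4,\dots$ with $d\ge\varepsilon^{1/(2\nu+2)}$. Their number is of order $\log(1/\varepsilon)$. If a cell meets $[\xi+d,\xi+2d]$ in an interval of length $3\tau$, then \eqref{local} gives
\[
\tau\le C\max\{\varepsilon^{1/2},\varepsilon^{1/3}d^{(\nu+1)/3}\}=C\varepsilon^{1/3}d^{(\nu+1)/3}.
\]
So $(\xi+d,\xi+2d)$ contains at least $c\,\varepsilon^{-1/3}d^{(2-\nu)/3}-1$ nodes. For $\nu=2$ we sum over all these $d$, and for $\nu\ge3$ we take the smallest. In both cases $N\ge c\Psi(1/\varepsilon)$.

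For $\varepsilon=\theta\omega(N)$, with $0<\theta\le1$ and $N$ large, we have $\Psi(1/\varepsilon)\ge\theta^{-1/3}N$. This is impossible when $\theta$ is a sufficiently small constant, and hence $E_N(f)\ge\theta\omega(N)$.
\end{proof}

\begin{theorem}\label{exact}
Let $n,\nu\ge1$, and let $\omega$ be given by \eqref{omega}.
\begin{itemize}
\item[(i)] For every $s>0$,
\[
\sup_{\|f\|_{\nu+s}\le1}E_N(f)\asymp N^{-s/n}+\omega(N).
\]
\item[(ii)] If $n=1$, then $E_N(f)\asymp\omega(N)$ for every $f\in\mathcal C^{\nu+3}[0,1]$ that has a point where $f'=0\ne f''$.
\item[(iii)] If $n\ge2$, then $E_N(f)\asymp\omega(N)$ for every $f$ in an open dense subset of $\mathcal C^{\nu+3}(U)$ that contains $f_0=(x_1+\dots+x_n)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
All the upper bounds follow from Theorem~\ref{upper} and the homogeneity of $E_N$, with $s=3$ in (ii) and (iii). The lower bound in (ii) is Lemma~\ref{low}(ii).

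(iii) Consider the functions $f$ such that, for every $i$, $W_i(x,y)\ne0$ for some vertices $x,y$ of $U$ with $x_i=y_i$. They form an open set. It contains $f_0$, for which $W_i(x,y)=4\sum_l(x_l-y_l)$. It is dense: for $f+tf_0$ and suitable vertices, each $W_i$ is a quadratic polynomial in $t$ with non-zero leading coefficient. Every DFS with at most $N$ rules has some $N_i\le N^{1/n}$, and the edges of $U$ are grid lines. Lemma~\ref{wron} gives $E_N(f)\ge cN^{-2/n}$.

(i) By (ii) and (iii), a fixed multiple of $(x_1+\dots+x_n)^2$ gives the lower bound $c\,\omega(N)$. For the other term, let
\[
f(x)=\gamma\lambda^{\nu+s}\sum_{i=1}^n\sin(x_i/\lambda),\qquad \lambda=\frac{N^{-1/n}}{(\nu+3)\pi}.
\]
For a small $\gamma>0$, independent of $N$, we have $\|f\|_{\nu+s}\le1$. A DFS with at most $N$ rules has, on some axis, a cell of length at least $N^{-1/n}$. Restrict it to an edge in that direction. The cell contains $\nu+3$ points at which $[F]_\nu$ alternates between the values $\pm\gamma\lambda^s/\nu!$.

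If the error were below $\gamma\lambda^s/\nu!$, then $[G]_\nu$ would alternate in sign at these points. Since $p$ is monotone, the polynomial of Lemma~\ref{struct}(i) would be non-zero and have $\nu+2$ zeros, although its degree is at most $\nu+1$. Hence $E_N(f)\ge cN^{-s/n}$.
\end{proof}

\begin{remark}\label{need}
The gain over second order for $n=1$ requires the disturbance of the antecedents. If all $Q_j=1$, then $[G]_0$ and $[G]_1$ are affine in the same $p$. The proof of Lemma~\ref{wron}, with $f$ and $f'$ as the two rows, then gives an error of at least $cN^{-2}$, unless $f'f'''\equiv(f'')^2$.

For $f$ as in Theorem~\ref{exact}(ii) and $\nu\ge2$, it also requires unequal spacing. Indeed, \eqref{local}, applied to a cell at distance between $1/m$ and $2/m$ from $\xi$, gives $E_m^{\rm eq}(f)\ge cm^{-2}$ for large $m$.
\end{remark}

\subsection{Equally distributed Fsets}

Theorem~2 of \cite{SP} is stated for equally distributed Fsets. On equally spaced nodes we can find the order of each individual function whose first partial derivatives do not vanish.

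\begin{theorem}\label{equal}
Let $f\in\mathcal C^{\nu+3}(U)$, with no $\partial_if$ vanishing anywhere on $U$. Let $\varphi_i$ be the restriction of $f$ to the $i$th coordinate axis, and consider the condition
\begin{equation}\label{sep}
f(x)=L(\varphi_1(x_1),\dots,\varphi_n(x_n))\quad\text{for some multi-affine }L,
\end{equation}
which always holds when $n=1$.
\begin{itemize}
\item[(i)] If \eqref{sep} fails, then $E_m^{\rm eq}(f)\asymp m^{-2}$.
\item[(ii)] If \eqref{sep} holds and some $S\varphi_i$ is non-constant, then $E_m^{\rm eq}(f)\asymp m^{-3}$.
\item[(iii)] If \eqref{sep} holds and every $S\varphi_i$ is constant, then every grid carries a DFS with zero error. In particular, $2^n$ rules suffice.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that all the $W_i$ vanish identically. Then $\partial_if(x)/\varphi_i'(x_i)$ does not depend on $x_i$, so $f$ is an affine function of $\varphi_i(x_i)$ on each line in direction $i$. The $\varphi_i$ are strictly monotone and can serve as coordinates. In them, $f$ is affine in each variable on a box, which is \eqref{sep}.

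Thus some $W_i(x,y)\ne0$. For large $m$ there are grid lines as close to $x$ and $y$ as Lemma~\ref{wron} requires, and this gives the lower bound. The upper bound is Lemma~\ref{lin}.

(ii) Each $|\varphi_i'|$ is bounded below. So Lemma~\ref{one} applies on every cell for large $m$, with $s=3$, $d=1$ and a suitable $K$. Lemma~\ref{dim}(ii) then gives the upper bound. The lower bound follows from Lemmas~\ref{dim}(i) and~\ref{low}(i).

(iii) By Lemma~\ref{dim}(ii), it suffices to treat one function $\varphi=\varphi_i$ on one cell $[a,b]$. Direct differentiation gives the classical fact that $w=|\varphi'|^{-1/2}$ and $\varphi w$ solve $u''+\frac12(S\varphi)u=0$. This equation has constant coefficients, so its solutions extend to $\mathbb R$ and their translates are again solutions. Put
\[
p(x)=\frac{\varphi(x)-\varphi(a)}{\varphi(b)-\varphi(a)}.
\]
The solutions $(1-p)w/w(a)$ and $pw/w(b)$ take the values $(1,0)$ and $(0,1)$ at the endpoints $a,b$, and hence form a basis. Every solution $u$ therefore satisfies
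\[
u(x+h)=w(x)\Big((1-p(x))\frac{u(a+h)}{w(a)}+p(x)\frac{u(b+h)}{w(b)}\Big).
\]
Divide this identity for $u=\varphi w$ by the same identity for $u=w$, and take jets. The jet of $\varphi$ at $x$ is then exactly the interpolating expression \eqref{cell}, with $R$ the jet of $w(a)w(b+h)/(w(b)w(a+h))$.
\end{proof}

\section{Fuzzy Taylor series ODE method}\label{IV}

Consider $x'=f(x)$, where $f:U\to\mathbb R^n$. The Taylor method of order $\nu+1$ and step $\tau$ has the form $x_{k+1}=x_k+\tau\Theta(\tau,F(x_k))$. Here $\Theta$ is a fixed polynomial in $\tau$ and in the coefficients of the jets of the components of $f$. Following \cite{SP}, the fuzzy solver replaces $F$ by $G$, with one DFS for each component.

\begin{corollary}
Let the components of $f$ have finite norm $\|\cdot\|_{\nu+s}$, $s\ge1$, and let the solution $x(t)$ stay in the interior of $U$ for $0\le t\le T$. Use the DFS of Theorem~\ref{upper} and $x_0=x(0)$. Then, for small $\tau$ and large $N$,
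\[
\max_{k\tau\le T}|x_k-x(k\tau)|\le C_T\big(\tau^{\nu+1}+N^{-s/n}+\omega(N)\big).
\]
\end{corollary}

\begin{proof}
This is the usual stability argument. Let $\rho$ be the expression in parentheses, and let $\eta_k=|x_k-x(k\tau)|$. The map $x\mapsto\Theta(\tau,F(x))$ is Lipschitz, uniformly for $\tau\le1$. The local truncation error is $O(\tau^{\nu+2})$, and replacing $F$ by $G$ changes $\Theta$ by at most $C\rho$. As long as $x_k\in U$, we thus have $\eta_{k+1}\le(1+C\tau)\eta_k+C\tau\rho$, and so $\eta_{k+1}\le(\exp(CT)-1)\rho$ for $(k+1)\tau\le T$. For small $\rho$ this bound keeps the iterates in $U$, which completes the induction.
\end{proof}

\section{Example: the Mackey--Glass equation}\label{V}

The benchmark of \cite{SP} is $x'(t)=f(x(t),x(t-17))$, where
\[
f(x,y)=\varphi(y)-0.1x,\qquad \varphi(y)=\frac{0.2\,y}{1+y^{10}}.
\]
That paper uses the range $[0.40,1.32]$ and $\nu=3$. We consider the approximation of the field $f$ on $[0.40,1.32]^2$. An affine change of variables to $U$ affects only the constants.

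The derivative $\varphi'(y)=0.2(1-9y^{10})/(1+y^{10})^2$ has a simple zero at $y=9^{-1/10}\approx0.803$, inside the range. The term $-0.1x$ is reproduced exactly by two triangular Fsets. Theorem~\ref{upper} for $\varphi$, with $\lfloor N/2\rfloor$ rules, and Lemma~\ref{dim}(ii) give an upper bound. Lemmas~\ref{dim}(i) and~\ref{low}(ii) give the matching lower bound. Hence
\[
E_N(f)\asymp N^{-8/3}.
\]
To approximate this field and its derivatives up to order three within $\varepsilon$, a number of rules of order $\varepsilon^{-3/8}$ is therefore necessary and sufficient. By Remark~\ref{need}, at least $c\,\varepsilon^{-1/2}$ rules are needed if the antecedents are left undisturbed.

\section{Conclusions and future work}\label{VI}

The first order estimate of \cite{SP} has been replaced by the exact order of approximation of the DFS, for every number of inputs, number of derivatives and smoothness. With one input, disturbing the antecedents raises the order above two while keeping a normal and consistent partition. With several inputs, order two is optimal for a generic smooth function, whatever the Fsets and the $T$-norm. Multi-affine combinations of univariate functions, such as the Mackey--Glass field, inherit the univariate gain.

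The constructions use exact derivatives of $f$ up to order $\nu+2$, so attaining the same orders from samples of a time-series requires further study. The sharp constants, and the exact orders when more than two Fsets per input overlap, are also left open.

\end{document}
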